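# The Optimal Complexity of Separable Bregman Majorization-Minimization for Dirichlet Maximum Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Variable Bregman Majorization-Minimization (VBMM) algorithm of Martin, Pesquet, Steidl and Ben Ayed fits a Dirichlet distribution by minimizing a separable majorant that changes with the iterate. We determine how much can be gained by a better choice of majorants.

Let $\alpha^*\in(0,+\infty)^d$ be the maximum likelihood estimate, $s^*$ the sum of its components and $\alpha_1^*$ the largest one. Starting from $\alpha^*/\kappa$, the least number of iterations achievable with separable majorants, chosen with full knowledge of the data, is of order
$$\frac{s^*}{d\ln\kappa+\sqrt{\alpha_1^*\,d\ln\kappa}}.$$
This holds for every data set with $12\le\kappa\le\min_i\alpha_i^*$ and $\alpha_1^*/s^*$ bounded away from $1$, whether the goal is relative error $1/2$ or the exact solution. The original algorithm needs order $s^*/d$ iterations to reach relative error $1/2$, which we show to be optimal under relative smoothness. The smaller count is attained by majorants that overshoot and postpone the decrease of the objective.

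**Keywords.** Majorization-minimization; Bregman divergence; Dirichlet distribution; lower complexity bound; over-relaxation.

## 1. Introduction

This article is concerned with fitting a Dirichlet distribution to samples $z_1,\dots,z_M$ from the open unit simplex of $\mathbb R^d$. After normalization, maximizing the likelihood amounts to the problem
$$\underset{\alpha\in\mathcal D}{\text{minimize}}\quad f(\alpha):=\sum_{i=1}^d\ln\Gamma(\alpha_i)-\ln\Gamma(|\alpha|)-\sum_{i=1}^d b_i\alpha_i,\tag{1.1}$$
where $\mathcal D=(0,+\infty)^d$ and $b_i=\frac1M\sum_n\ln z_{n,i}$. The sum $|\alpha|=\sum_i\alpha_i$ is called the *precision* of $\alpha$.

Problem (1.1) can be solved by Newton's method [1] or by Majorization-Minimization (MM). In the latter approach, each iteration minimizes an upper bound on $f$ that is *separable*, that is, a sum of functions of one variable. Minka's fixed-point iteration [2] is of this kind. It is a Bregman Proximal Gradient (BPG) method in the sense of [3], with Bregman function $\sum_i\ln\Gamma(\alpha_i)$.

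Following [4], Martin, Pesquet, Steidl and Ben Ayed [5] let the Bregman function depend on the iterate. For (1.1), they gave a separable majorant with a closed-form minimizer, proved convergence, and observed shorter running times. Their framework leaves considerable freedom, since each Bregman function has to produce a tangent majorant at one point only. We ask how many iterations the best use of this freedom can save.

Earlier work does not answer this question. No rate is given in [5]. The extensions [6, 7] prove convergence for nonconvex problems, with asymptotic Kurdyka–Łojasiewicz rates in [6]. Rates of specific MM schemes are studied in [8] and, with a tightness result for Bradley–Terry models, in [9]. Sharp majorants [10] are optimal for one step within a parametric class. The lower bound of [11] for Bregman methods concerns a worst-case objective and a worst-case fixed Bregman function. Here the objective is given, and all the Bregman functions are chosen in favor of the algorithm. To our knowledge, no lower bound of this type was available for (1.1).

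We prove such a bound and show that it is attained, up to a constant factor, for each data set in a broad class. When the solution is $\kappa\mathbf 1$ and the initial point is $\mathbf 1$, the results read as follows.

| Separable majorants | Order of the number of iterations |
|---|---|
| Those of [2] or [5] | $\kappa$ |
| Best choice under relative smoothness | $\kappa$ |
| Best choice, when $d\ge\kappa/\ln\kappa$ | $\kappa/\ln\kappa$ |
| Best choice, when $d\le\kappa/\ln\kappa$ | $\sqrt{d\kappa/\ln\kappa}$ |

The optimal scheme builds on classical ideas: over-relaxation [12], step doubling in MM [13], and reflections that preserve the objective [14]. Its second phase alternates a reflection of many coordinates with a reflection of a single one, as in Grover's search algorithm [15].

Section 2 sets up the problem and states the main result. Section 3 proves the lower bounds and analyzes the algorithms of [2, 5]. Section 4 constructs an optimal family of majorants.

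We write $L=\ln\Gamma$ and $\psi=L'$. The Bregman divergence of $h$ is $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$, and $D$ stands for $D_L$. The function $K(x,a)=x\ln(x/a)-x+a$ satisfies $(\sqrt x-\sqrt a)^2\le K(x,a)\le(x-a)^2/a$. Inequalities between vectors are componentwise.

## 2. Problem and algorithm

We suppose that $d\ge2$ and that the samples are not all equal. Then $f$ is strictly convex and tends to $+\infty$ at infinity and at the boundary of $\mathcal D$ [5, Proposition 4.1]. Let $\alpha^*$ be its minimizer, and set $s^*=|\alpha^*|$ and $p_i=\alpha_i^*/s^*$. We number the coordinates so that $p_1=\max_ip_i$. The optimality condition is $b_i=\psi(\alpha_i^*)-\psi(s^*)$.

**Definition 2.1** (Separable Bregman majorant). Let $\beta\in\mathcal D$ and let $h_\beta$ be separable, strictly convex and differentiable on $\mathcal D$. The function
$$q_\beta(\alpha)=f(\beta)+\langle\nabla f(\beta),\alpha-\beta\rangle+D_{h_\beta}(\alpha,\beta)$$
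is a *separable Bregman majorant* at $\beta$ if $q_\beta\ge f$ on $\mathcal D$. When this holds for every $\beta$, we call $(h_\beta)_{\beta\in\mathcal D}$ a *separable family*.

Such a majorant has a unique minimizer in $\mathcal D$, so the following algorithm is well defined.

> **Algorithm 1** (VBMM [5]). Given $\alpha^{(0)}\in\mathcal D$ and a separable family, set $\alpha^{(\ell+1)}=\arg\min q_{\alpha^{(\ell)}}$ for $\ell=0,1,\dots$

**Example 2.1** (Minka's iteration). Take $h_\beta(\alpha)=\sum_iL(\alpha_i)$. For $s>0$, define
$$a_i(s)=\psi^{-1}(\psi(s)+b_i),\qquad \mathbf a(s)=(a_i(s))_{1\le i\le d},\qquad\delta(s)=|\mathbf a(s)|-s.$$
Each $a_i$ is increasing, $a_i(s)<s$, and $\mathbf a(s^*)=\alpha^*$. If $|\beta|=s$, then $\partial_if(\beta)=\psi(\beta_i)-\psi(a_i(s))$ and $q_\beta$ equals
$$\mu_s(\alpha):=f(\alpha)+D(|\alpha|,s)=U(s)+\sum_{i=1}^dD(\alpha_i,a_i(s)),\tag{2.1}$$
where $U(s)=\min\mu_s$. The next iterate is $\mathbf a(s)$. Differentiating (2.1) in $s$ gives
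$$U'(s)=-\psi'(s)\delta(s).\tag{2.2}$$

**Example 2.2.** The family of [5, Proposition 4.2] is
$$h_\beta(\alpha)=\sum_{i=1}^d\Big(c(\beta_i)\frac{\alpha_i^2}2-\ln\alpha_i\Big),\qquad c(t)=\frac2{t^2}\int_0^tv\,\psi'(v+1)\,dv.$$

Fix $\bar p\in(0,1)$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide positive constants that depend only on $\bar p$.

**Assumption 2.1.**

(i) $p_1\le\bar p$.

(ii) $\alpha^{(0)}=\alpha^*/\kappa$, where $12\le\kappa\le\min_i\alpha_i^*$.

We then set $s_0=s^*/\kappa$, so that $p_is_0\ge1$ for every $i$ and $s_0\ge d$. Our main result is the following.

**Proposition 2.1.** *Suppose that Assumption 2.1 holds, and set*
$$N^*=\frac{s^*}{d\ln\kappa+\sqrt{\alpha_1^*\,d\ln\kappa}}.$$
*Let $N$ be the first index $\ell$ at which Algorithm 1 satisfies $\|\alpha^{(\ell)}-\alpha^*\|_1\le\frac12\|\alpha^*\|_1$.*

*(i) For every separable family, $N\gtrsim N^*$.*

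*(ii) There is a separable family for which $\alpha^{(\ell)}=\alpha^*$ at some $\ell\lesssim N^*$.*

*(iii) If $h_\beta-f$ is convex for every $\beta$, then $N\gtrsim s^*/d$. For the families of Examples 2.1 and 2.2, $N\asymp s^*/d$.*

**Remark 2.1.** The largest possible speed-up over [5] is therefore of order $\ln\kappa+\sqrt{\alpha_1^*\ln\kappa/d}$. A fixed function $h$ yields a majorant at every point only if $h-f$ is convex [3, Lemma 1]. By (iii), BPG with a fixed separable Bregman function gains at most a constant factor.

## 3. Complexity analysis

This section proves parts (i) and (iii) of Proposition 2.1. The general lower bound is Proposition 3.1, which does not require Assumption 2.1.

### 3.1. Preliminary estimates

**Lemma 3.1.** *The function $\chi(t)=t\psi'(t)$ satisfies*
$$(\forall t>0)\qquad 1\le\chi(t)\le1+\frac1t,\qquad\frac1{2t^2}\le-\chi'(t)\le\frac1{t^2}.$$

*Proof.* The formula $\psi'(t)=\int_0^\infty ve^{-tv}(1-e^{-v})^{-1}dv$ [16, 6.4.1] gives $\chi(t)=\int_0^\infty k(v/t)e^{-v}dv$, where $k(v)=\frac v2+\frac v2\coth\frac v2$. It remains to use $k(0^+)=1$ and $\frac12\le k'\le1$. ∎

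We use the following consequences freely. For $0<t<t'$,
$$\psi(t')-\psi(t)\ge\ln(t'/t),\qquad\psi'(t)-\psi'(t')\ge1/t-1/t'.$$
For $x,a\ge1$ and $m\ge0$,
$$D(x,a)\le2K(x,a)\le2(x-a)^2/a,\qquad D(a+m,a)\le m^2/a.$$

**Lemma 3.2.** *Let $\hat p=\bar pe^{1-\bar p}<1$.*

*(i) For every $\kappa\ge1$, $f(\alpha^*/\kappa)-f(\alpha^*)\le d(\ln\kappa-1+1/\kappa)$.*

*(ii) Under Assumption 2.1, every $s\ge s_0$ satisfies $\delta(s)\le2d$ and*
$$\max\{1,p_is/2\}\le a_i(s)\le\min\{3p_i,\hat p\}\,s,\qquad p_i/4\le a_i'(s)\le a_i(s)/s.$$

*(iii) Under Assumption 2.1, every $s\in[s_0,s^*]$ satisfies $0\le\psi(a_i(s))-\psi(p_is)\le1$ and $\delta(s)\ge0$. If moreover $s\le s^*/2$, then $\delta(s)\ge d/16$.*

*Proof.* By Lemma 3.1,
$$\psi(a_i(s))-\psi(p_is)=\int_s^{s^*}\frac{\chi(p_it)-\chi(t)}t\,dt$$
lies between $w_i/2$ and $w_i$, where $w_i=(1-p_i)(1-s/s^*)/(p_is)$. For $s\le s^*$, the derivative of $s\mapsto f(s\alpha^*/s^*)$ is therefore at least $-\sum_ip_iw_i=-(d-1)(1/s-1/s^*)$. Integration gives (i).

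If $s\in[s_0,s^*]$, then $0\le\ln(a_i(s)/(p_is))\le w_i\le\min\{1-p_i,1/(p_is)\}$. Hence $a_i(s)\le p_ie^{1-p_i}s$ and $a_i(s)\le p_is+2$. In addition,
$$a_i(s)-p_is\ge\frac{w_i}{2\psi'(p_is)}\ge\frac14(1-p_i)\Big(1-\frac s{s^*}\Big).$$
Summing over $i$ completes (iii).

If $s>s^*$, then $0\le\ln(p_is/a_i(s))\le|w_i|\le1/\alpha_i^*\le1/12$. The bounds on $a_i$ and $\delta$ in (ii) follow. Finally, $a_i'(s)=\frac{\chi(s)}{\chi(a_i(s))}\cdot\frac{a_i(s)}s$, and the first factor lies in $[\frac12,1]$. ∎

### 3.2. A lower bound for all separable majorants

For $u\in\mathbb R^d$ and $I\subseteq\{1,\dots,d\}$, let $u_I$ be the vector that agrees with $u$ on $I$ and vanishes elsewhere.

**Definition 3.1** (Admissible step). A vector $u$ is *admissible* at $\beta\in\mathcal D$ if $\beta+u\in\mathcal D$ and $f(\beta+u_I)\le f(\beta)$ for every $I$.

Suppose that $q=\sum_iq_i$ is separable, that $q\ge f$ with equality at $\beta$, and that $q_i(\beta_i+u_i)\le q_i(\beta_i)$ for every $i$. Then $f(\beta+u_I)\le q(\beta+u_I)\le f(\beta)$, so $u$ is admissible. This covers every step of Algorithm 1. It also covers nonconvex, nonsmooth and history-dependent majorants, as well as inexact minimization.

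We first bound a move along one axis inside a sublevel set.

**Lemma 3.3.** *Let $t>0$ and $|\beta|+t\le s^*$. If $f\le f(\alpha^*)+E$ at both $\beta$ and $\beta+te_i$, then*
$$t\le J(E):=\frac{4\big(E+\sqrt{\alpha_1^*E}\big)}{\sqrt{1-p_1}}.$$

*Proof.* Let $P(\alpha)=\sum_j\alpha_j\ln\big(\alpha_j/(p_j|\alpha|)\big)$. At a point $\alpha$ of precision $s$, the Hessian form of $f-P$ is
$$\sum_j(\chi(\alpha_j)-1)\frac{u_j^2}{\alpha_j}-(\chi(s)-1)\frac{(\sum_ju_j)^2}s.$$
It is nonnegative by the Cauchy–Schwarz inequality, since $\chi(\alpha_j)\ge\chi(s)\ge1$. As $P$, $\nabla P$ and $\nabla f$ vanish at $\alpha^*$, we obtain $f-f(\alpha^*)\ge P$.

Let $\alpha$ be either of the two points, and set $s=|\alpha|$, $x=\alpha_i$ and $y=s-x$. The log-sum inequality gives
$$E\ge K(x,p_is)+K(y,(1-p_i)s)\ge\big(\sqrt x-\sqrt{p_is}\big)^2+\big(\sqrt y-\sqrt{(1-p_i)s}\big)^2.$$
Consequently, $\sqrt x\le\sqrt{\alpha_1^*}+\sqrt E$ and $|\sqrt{(1-p_i)x}-\sqrt{p_iy}|\le\sqrt E$. The two points have the same $y$, so their values of $\sqrt x$ differ by at most $2\sqrt{E/(1-p_1)}$. Multiplying by the sum of these two values proves the claim. ∎

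**Proposition 3.1.** *Let $\alpha^{(0)}\in\mathcal D$, $E=f(\alpha^{(0)})-f(\alpha^*)$ and $0<\Delta\le s^*-|\alpha^{(0)}|$. If $N$ admissible steps from $\alpha^{(0)}$ increase the precision by at least $\Delta$, then*
$$N\ge\min\Big\{\frac\Delta{3J(E)},\ \frac{\Delta^2}{18s^*E}\Big\}.$$

*Proof.* By convexity, a shortened admissible step is admissible. We may thus stop the sequence when its precision first reaches $|\alpha^{(0)}|+\Delta$, so that all precisions are at most $s^*$. Consider a step $u$ from a point $\beta$ of precision $s$, with $m=\sum_iu_i>0$.

If $u_i>2m/3$ for some $i$, Lemma 3.3 applies with $t=2m/3$. It yields $m\le3J(E)/2$.

Otherwise, there is a set $I$ such that $m_1=\sum_{i\in I}u_i\in[m/3,2m/3]$. Indeed, take a single index if some $u_i\ge m/3$. If there is none, add positive components until their sum reaches $m/3$. By admissibility and the cancellation of the separable terms of $f$,
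$$\begin{aligned}f(\beta)-f(\beta+u)&\ge f(\beta+u_I)+f(\beta+u_{I^c})-f(\beta)-f(\beta+u)\\&=\int_0^{m_1}\!\!\int_0^{m-m_1}\psi'(s+t+t')\,dt'\,dt\ \ge\ \frac{2m^2}{9s^*}.\end{aligned}$$

The objective never increases, and its total decrease is at most $E$. The steps of the second kind therefore satisfy $\sum m^2\le9s^*E/2$. By the Cauchy–Schwarz inequality,
$$\Delta\le\tfrac32J(E)N+\sqrt{9Ns^*E/2}.$$
One of the two terms on the right is at least $\Delta/2$. ∎

*Proof of Proposition 2.1(i).* The required accuracy forces $|\alpha^{(N)}|\ge s^*/2$. Apply Proposition 3.1 with $\Delta=5s^*/12$, noting that $E\le d\ln\kappa$ by Lemma 3.2(i). ∎

**Remark 3.1.** The obstruction persists arbitrarily close to the solution. For any data set, let $\alpha^{(0)}=(1-\epsilon)\alpha^*$ with $0<\epsilon\le\frac12$. Then $E\le d\epsilon^2$. Taking $\Delta=\epsilon s^*/2$ shows that halving the $\ell^1$ error requires
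$$N\ge\frac{\sqrt{1-p_1}\;s^*}{72\big(d+\sqrt{\alpha_1^*d}\big)}.$$

### 3.3. Majorants that do not overshoot

We say that a step $u$ from $\beta$ *does not overshoot* if $\partial_if(\beta+u_ie_i)\le0$ whenever $u_i>0$.

**Lemma 3.4.** *Under Assumption 2.1, a sequence whose steps do not overshoot needs at least $(1-\hat p)s^*/(8d)$ steps to reach precision $s^*/2$.*

*Proof.* Suppose that $\beta\le\mathbf a(\tau)$ with $\tau\ge s_0$, and let $\tau'=\tau+2d/(1-\hat p)$. By Lemma 3.2(ii),
$$y:=|\beta|-\beta_i\le\tau-a_i(\tau)+2d\le\tau'-a_i(\tau').$$
The derivative of $f$ along the $i$-th coordinate line through $\beta$ is $x\mapsto\psi(x)-\psi(x+y)-b_i$. It is strictly increasing, and it is nonnegative at $a_i(\tau')$. Hence $\beta+u\le\mathbf a(\tau')$.

Since $\alpha^{(0)}\le\mathbf a(s_0)$, induction gives $|\alpha^{(\ell)}|\le s_0+2d+2d\ell/(1-\hat p)$. We conclude with $s_0+2d\le s^*/4$. ∎

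*Proof of Proposition 2.1(iii).* If $h_\beta-f$ is convex and $u_i>0$, then
$$\partial_if(\beta+u_ie_i)-\partial_if(\beta)\le\partial_ih_\beta(\beta+u_ie_i)-\partial_ih_\beta(\beta)=-\partial_if(\beta).$$
Thus Lemma 3.4 applies, in particular to Example 2.1. In that example, the iterates stay below $\alpha^*$, so their $\ell^1$ error is $s^*-|\alpha^{(\ell)}|$. Their precision increases by $\delta\ge d/16$ at each step until it exceeds $s^*/2$. Hence $N\asymp s^*/d$.

In Example 2.2, the successor $\beta^+$ of a point $\beta$ of precision $s$ satisfies
$$\int_{\beta_i}^{\beta_i^+}\big(c(\beta_i)+t^{-2}\big)\,dt=\rho_i:=\psi(a_i(s))-\psi(\beta_i).$$
We have $\psi'(t+1)\le c(t)\le2/t$. For $t\ge\beta_i$, the integrand is therefore at least $\psi'(t+1)+t^{-2}=\psi'(t)$. Induction from $\alpha^{(0)}\le\mathbf a(s_0)$ gives
$$1\le\beta_i\le\beta_i^+\le a_i(s)\le\alpha_i^*.$$
The steps do not overshoot, so $N\gtrsim s^*/d$.

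The integrand is also at most $3/\beta_i$, whence $\beta_i^+-\beta_i\ge\beta_i\rho_i/3$. Since $2\le s\le|\beta^+|\le3s$, we have $\psi(|\beta^+|)-\psi(s)\le2$. The next value of $\rho_i$ is thus at most $\rho_i+2-\ln(1+\rho_i/3)$. Initially $\rho_i\le1$, so $\rho_i\le22$ throughout. It follows that
$$a_i(s)-\beta_i\le\beta_i(e^{\rho_i}-1)\lesssim\beta_i^+-\beta_i.$$
Summation gives $|\beta^+|-s\gtrsim\delta(s)$, and $N\lesssim s^*/d$ follows as before. ∎

## 4. Construction of an optimal family

The proof of Proposition 3.1 shows that long steps require a large objective gap. An optimal method must therefore increase the precision while preserving much of this gap. In this section we construct such a method. Assumption 2.1 is in force throughout.

### 4.1. Existence of Bregman majorants

Up to an arbitrarily small error, admissibility is the only restriction on a VBMM step.

**Lemma 4.1.** *If $u$ is admissible at $\beta$, there are separable Bregman majorants at $\beta$ whose minimizers are arbitrarily close to $\beta+u$.*

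*Proof.* Shorten $u$ slightly. By strict convexity, $f(\beta+u_I)<f(\beta)$ whenever $u_I\ne0$. In particular, with $g=\nabla f(\beta)$, we have $g_iu_i<0$ whenever $u_i\ne0$.

Let $Q$ be the box with opposite vertices $\beta$ and $\beta+u$. For small $\lambda>0$, the inequality $f(\alpha)\le f(\beta)+\lambda\langle g,\alpha-\beta\rangle$ holds at the vertices of $Q$, hence on all of $Q$. Let $\pi=\pi(\alpha)$ be the projection of $\alpha$ onto $Q$. Minka's majorant at $\pi$ gives
$$f(\alpha)\le f(\pi)+\langle\nabla f(\pi),\alpha-\pi\rangle+\sum_iD(\alpha_i,\pi_i).$$
Thus, for $C$ large enough, the separable convex function
$$q^0(\alpha)=f(\beta)+\sum_i\big(\lambda g_i(\alpha_i-\beta_i)+C|\alpha_i-\pi_i|+D(\alpha_i,\pi_i)\big)$$
majorizes $f$, with equality at $\beta$. At $\beta_i+u_i$, its $i$-th term has a negative left derivative and a positive right derivative. With $s=|\beta|$ and $\epsilon>0$ small, the strictly convex majorant $q^1=(1-\epsilon)q^0+\epsilon\mu_s$ is therefore also minimized at $\beta+u$.

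To obtain differentiability, set
$$q(\alpha)=\min\big\{(1-\epsilon)q^1(\alpha')+\epsilon\mu_s(\alpha'')\ :\ \alpha',\alpha''\in\mathcal D,\ (1-\epsilon)\alpha'+\epsilon\alpha''=\alpha\big\}.$$
The minimum is attained because $q^1,\mu_s\ge f$. Hence $q$ is separable and strictly convex. Convexity of $f$ gives $q\ge f$, with equality at $\beta$. Freezing $\alpha'$ shows that $q$ is touched from above by a smooth function at every point. Being convex, it is differentiable.

It follows that $\nabla q(\beta)=g$, so the choice $h_\beta=q$ gives $q_\beta=q$. The minimizer of $q$ is $(1-\epsilon)(\beta+u)+\epsilon\,\mathbf a(s)$. ∎

We now define two reflections at a point $\beta$ of precision $s$.

- $R_i(\beta)$ is the point on the other side of $a_i(s)$ from $\beta_i$ at which $D(\cdot,a_i(s))$ takes the same value.
- Regard $f$ as a function of its first coordinate, the others being fixed. Then $S(\beta)$ is the point on the other side of the minimizer from $\beta_1$ at which this function takes the same value.

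Each reflection fixes the corresponding minimizer. The functions involved are jointly continuous and strictly convex, and they tend to $+\infty$ at $0$ and $+\infty$. The reflections are therefore well defined and continuous in $\beta$.

A *parallel move* replaces each $\beta_i$ by $\beta_i+\theta_i(R_i(\beta)-\beta_i)$, where $\theta_i\in[0,1]$. A *single move* replaces $\beta_1$ by $\beta_1+\theta(S(\beta)-\beta_1)$, where $\theta\in[0,1]$. Parallel moves are admissible by (2.1), and single moves are admissible by convexity.

**Lemma 4.2.** *If $n$ moves lead from $\alpha^{(0)}$ to a point of precision greater than $s^*$, then some separable family makes Algorithm 1 reach $\alpha^*$ within $n+1$ iterations.*

*Proof.* With its parameters $\theta$ fixed, each move is a continuous map whose step is admissible at every point. By Lemma 4.1 and induction, the final point can be approximated arbitrarily well by $n$ successive minimizations of separable Bregman majorants.

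Take such an approximation with final precision greater than $s^*$, and consider its first step that reaches precision at least $s^*$. Suppose that this step starts at $\beta$ and uses the Bregman function $h$. For $t\in(0,1]$, the function $h/t$ also yields a majorant. Its minimizer $(\nabla h)^{-1}(\nabla h(\beta)-t\nabla f(\beta))$ is continuous in $t$ and tends to $\beta$ as $t\to0$. We can thus reach precision exactly $s^*$. One step of Minka's iteration then gives $\mathbf a(s^*)=\alpha^*$.

The objective decreases strictly until $\alpha^*$ is reached, so these iterates are distinct. Assign the chosen Bregman functions to them, and that of Example 2.1 to all other points. ∎

We say that coordinate $i$ *lags* by $r>0$ if $\beta_i=a_i(|\beta|)-r$.

**Lemma 4.3.** *Write $a=a_i(|\beta|)$ and $R=R_i(\beta)$, and let $0<r<a$.*

*(i) If $\beta_i=a-r$, then $R\ge a+r+r^2/(3a)$. If also $\beta_i\ge1$, then $R\le a+5r$.*

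*(ii) If $\beta_i=a+r$, then $a-r\le R\le a-r+2r^2/a$.*

*Proof.* (i) For $0<w<1$, let $F(w)=\int_{1-w}^{1+w+w^2/3}\ln v\,dv$. The interval of integration has midpoint $1+w^2/6$, and its half-length is at least $w$ times its midpoint. Pairing symmetric points and using $\ln(1-v^2)\le-v^2$, we find that the mean of $\ln$ over this interval is at most $\ln(1+w^2/6)-w^2/6\le0$. Moreover, $F(w)=K(1+w+w^2/3,1)-K(1-w,1)$, and both terms equal $w^2/2+w^3/6+O(w^4)$. Thus
$$F(w)\le0,\qquad F(w)=O(w^4).\tag{4.1}$$

Since $\chi$ decreases, $\psi(v)-\psi(a)\le\chi(a)\ln(v/a)$ for every $v>0$. Integrating gives
$$D\big(a+r+r^2/(3a),a\big)-D(a-r,a)\le a\chi(a)F(r/a)\le0,$$
which proves the lower bound. If $a-r\ge1$, the upper bound follows from
$$D(a-r,a)\le\frac{2r^2}a<\frac{25r^2}{12a}\le D(a+5r,a).$$

(ii) Let $r'=a-R$. Since $\psi'$ decreases, $r'\le r$ and $\psi'(a+r)r^2\le\psi'(a-r)r'^2$. The function $t^2\psi'(t)=\sum_{n\ge0}t^2/(t+n)^2$ increases, so $r'\ge r(a-r)/(a+r)\ge r-2r^2/a$. ∎

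### 4.2. Algorithm

Set $\epsilon_0=10^{-4}$ and $\mathcal E(s)=d(1+\ln(s/s_0))$. For $s_0\le s\le t$,
$$\mathcal E(s)\le s,\qquad\mathcal E(t)\le2\mathcal E(s)\sqrt{t/s}.\tag{4.2}$$
The convex function $18p_1(s-s_0)-\epsilon_0\mathcal E(s)$ is negative at $s_0$ and has a unique zero $\hat s$ in $(s_0,+\infty)$. Define
$$s_1=\min\{\hat s,s^*\},\qquad v(s)=\epsilon_0\mathcal E(s_1)\sqrt{s/s_1}.$$

> **Algorithm 2.**
>
> 1. Make the parallel move from $\alpha^{(0)}$ to $\beta=\mathbf a(s_0)$.
> 2. *First phase.* While $s=|\beta|\le s_1$, choose a set $I\subseteq\{2,\dots,d\}$ of lagging coordinates such that $v(s)\le\sum_{i\in I}(R_i(\beta)-\beta_i)\le2v(s)$. Replace $\beta_i$ by $R_i(\beta)$ for all $i\in I$ simultaneously.
> 3. *Second phase.* If $|\beta|\le s^*$, alternate the single and parallel moves specified in the proof of Lemma 4.6 until the precision exceeds $s^*$.

The first phase stores part of the objective gap in the deviations $\beta_i-a_i(s)$ and leaves the first coordinate behind. In the second phase, this coordinate oscillates. It moves forward alone, and it moves back while the others advance by almost the same total amount. Neither move uses up much of the gap.

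### 4.3. Analysis of the first phase

**Lemma 4.4.** *The first phase is well defined and uses at most $1+3(s_1-s_0)/(\epsilon_0\mathcal E(s_1))$ moves.*

*Proof.* By the definition of $s_1$, the monotonicity of $(s-s_0)/s$, and (4.2),
$$(\forall s\in[s_0,s_1])\qquad18p_1(s-s_0)\le v(s)\le2\epsilon_0\mathcal E(s)\le s/2.\tag{4.3}$$
Suppose that the phase has reached a point $\beta$ of precision $s\le s_1$. No coordinate has decreased during the phase, so Lemma 4.3(i) gives $1\le a_i(s_0)\le\beta_i\le6a_i(s)$. Every lag is at most $3p_1(s-s_0)\le v(s)/6$. Reflecting a lagging coordinate advances it by between two and six times its lag, hence by at most $v(s)$.

Let $\Lambda$ be the sum of all the lags. It suffices to prove that $\Lambda\ge v(s)$. The lagging coordinates other than the first can then advance by at least $\frac53v(s)$ in total, and $I$ is obtained by adding them one at a time.

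Since $\sum_i(a_i(s)-\beta_i)=\delta(s)\ge0$, we have $\Lambda\ge\delta(s)$ and $\sum_i|a_i(s)-\beta_i|\le2\Lambda$. If $s\le6s_0$, then $s\le s^*/2$ and $\Lambda\ge d/16\ge\mathcal E(s)/48\ge v(s)$.

Suppose now that $s>6s_0$. By (2.1),
$$f(\beta)-U(s)=\sum_iD(\beta_i,a_i(s))\le10\sum_i|\beta_i-a_i(s)|\le20\Lambda.$$
An earlier move of this phase, from precision $t$ to $t+m$, preserved $\mu_t$. It therefore decreased $f$ by exactly
$$D(t+m,t)\le\frac{m^2}t\le\frac{2v(t)m}t\le3\int_t^{t+m}\frac{v(\tau)}\tau\,d\tau,$$
where we used $m\le t$. These decreases add up to at most $6v(s)\le12\epsilon_0\mathcal E(s)$.

At the start of the phase, $f(\mathbf a(s_0))\ge U(|\mathbf a(s_0)|)\ge U(3s_0)$. By (2.2) and Lemma 3.2(iii),
$$U(3s_0)-U(s)\ge\frac d{16}\ln\frac{\min\{s,s^*/2\}}{3s_0}\ge\frac d{16}\ln\max\Big\{2,\frac s{6s_0}\Big\}\ge\frac{\mathcal E(s)}{96}.$$
Hence $20\Lambda\ge(\frac1{96}-12\epsilon_0)\mathcal E(s)\ge40\epsilon_0\mathcal E(s)$, and (4.3) gives $\Lambda\ge v(s)$.

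Finally, each move increases $\sqrt s$ by at least $v(s)/(3\sqrt s)=\epsilon_0\mathcal E(s_1)/(3\sqrt{s_1})$. The count follows from $\sqrt{s_1}(\sqrt{s_1}-\sqrt{s_0})\le s_1-s_0$. ∎

### 4.4. Analysis of the second phase

From now on, write $p=p_1$, $a=a_1$ and $B(t)=t-a(t)$. The function $B$ is an increasing bijection of $(0,+\infty)$. By Lemma 3.2(ii),
$$(\forall t\ge s_0)\qquad a(t)\asymp pt,\qquad B(t)\asymp t,\qquad B'(t)\asymp1.$$

To a point $\beta$ we associate $x=\beta_1$, $y=|\beta|-x$ and $\sigma=B^{-1}(y)$. The minimizer of $f$ along the first coordinate is $a(\sigma)$. The excess of $f(\beta)$ over this one-dimensional minimum is
$$H(x,y)=L(x)-b_1x-L(x+y)+\Phi(y),$$
where $\Phi(y)=-\min_t\{L(t)-b_1t-L(t+y)\}$ satisfies $\Phi'(y)=\psi(\sigma)$.

The second derivative $\partial_x^2H$ lies between $y/(x(x+y))$ and $\psi'(x)$. For $\sigma\ge s_0$, this gives
$$H(x,y)\gtrsim\frac{(x-a(\sigma))^2}{p\sigma}\ \text{ if }x\le a(\sigma)+p\sigma,\qquad H(x,y)\lesssim\frac{(x-a(\sigma))^2}{p\sigma}\ \text{ if }x\ge a(\sigma).\tag{4.4}$$

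The next lemma describes a parallel move that increases $y$ with very little loss in $H$.

**Lemma 4.5.** *There are $\eta,c_1,C_1>0$, depending only on $\bar p$, with the following property. Let $\beta$ have precision $s\le s^*$, and suppose that*
$$\sigma\ge s_0,\qquad0<r:=x-a(s)\le\eta p\sigma,\qquad0\le\xi\le\min\{2\delta(s),\eta r\}.$$
*Then some parallel move leads to a point whose associated values $(x',y')$ satisfy $2r\le y'-y\le4r$ and*
$$H(x',y')-H(x,y)\ge\frac r\sigma\Big(c_1\xi-C_1\frac{r^2}{p\sigma}\Big(\frac r{p\sigma}+\frac1\sigma\Big)\Big).$$

*Proof.* We take $\eta\le1/4$ and write $\bar y=B(s)$ and $\delta=\delta(s)\ge0$. Then $y=\bar y-r$, so $s-\sigma\asymp r$ and $s\asymp\sigma$.

***Choice of the move.*** We have $\sum_{i\ge2}a_i(s)=\bar y+\delta$ and $\sum_{i\ge2}(a_i(s)-\beta_i)=r+\delta$. By Lemma 4.3(i) and the Cauchy–Schwarz inequality, the lagging coordinates can advance by a total of at least
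$$2(r+\delta)+\frac{(r+\delta)^2}{3(\bar y+\delta)}\ge2r+\frac{r^2}{3\bar y}+2\delta.$$
We can therefore choose a parallel move with
$$x'=R_1(\beta),\qquad y'=\bar y+r+\frac{r^2}{3\bar y}+\xi.$$
In particular, $2r\le y'-y\le4r$. By Lemma 4.3(ii), the change of precision $m=x'+y'-s$ satisfies $0\le m\le\xi+O(r^2/(p\sigma))$. Since $D(x',a(s))=D(x,a(s))$ and $\Phi'(\bar y)=\psi(s)$,
$$H(x',y')-H(x,y)=\int_y^{y'}\big(\Phi'(w)-\Phi'(\bar y)\big)\,dw-D(s+m,s).\tag{4.5}$$

***Estimate of $\Phi'$.*** Let $\zeta(t)=1/\psi'(t)-t$. Lemma 3.1 gives $|\zeta|\le1$ and $|\zeta'(t)|\le2/t$. For $w=B(t)$ with $t\ge s_0$, we have $\Phi''(w)=\psi'(t)/B'(t)\asymp1/w$. Using $a'(t)=\psi'(t)/\psi'(a(t))$, we also get
$$\frac1{w\Phi''(w)}=1+\frac{\zeta(t)-\zeta(a(t))}w.$$
As $a'(t)\le a(t)/t$, the function $w\Phi''(w)$ has derivative $O(w^{-2})$. With $\nu=\bar y\Phi''(\bar y)\asymp1$, it follows that
$$(\forall w\in[y,y'])\qquad\Phi'(w)-\Phi'(\bar y)=\nu\ln(w/\bar y)+O(r^2/\sigma^3).$$

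***Conclusion.*** By (4.1), the integral in (4.5) is at least
$$\nu\bar yF(r/\bar y)+\nu\xi\ln(1+r/\bar y)-O(r^3/\sigma^3)\ge2c_1\frac{\xi r}\sigma-O\Big(\frac{r^4+r^3}{\sigma^3}\Big)$$
for some $c_1>0$. On the other hand,
$$D(s+m,s)\le\frac{m^2}s\lesssim\frac{\xi^2}\sigma+\frac{r^4}{p^2\sigma^3}.$$
Since $\xi\le\eta r$, the term in $\xi^2$ is at most $c_1\xi r/\sigma$ when $\eta$ is small enough. The remaining errors are of the stated form. ∎

**Lemma 4.6.** *If the first phase ends at precision at most $s^*$, then precision greater than $s^*$ can be reached with $O\big(1+s^*/\sqrt{\alpha_1^*d\ln\kappa}\big)$ further moves.*

*Proof.* In this case $s_1=\hat s<s^*$. For $\sigma\ge\hat s$, set
$$V(\sigma)=\sqrt{p\sigma d\ln(\sigma/s_0)},\qquad\omega(\sigma)=(\hat s/\sigma)^{1/4}\in[1/\sigma,1].$$
The definition of $\hat s$ gives $d\le\mathcal E(\sigma)\lesssim p(\sigma-s_0)$. Combining this with (4.2) and
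$$\sigma-s_0\le\sigma\ln(\sigma/s_0)\le(\sigma-s_0)\big(1+\ln(\sigma/s_0)\big),$$
we obtain
$$d\lesssim V(\sigma)\lesssim p(\sigma-s_0),\qquad V(\sigma)\lesssim p\sigma\,\omega(\sigma).\tag{4.6}$$

We prescribe the value of $H$ by means of the function
$$W(\sigma)=\gamma d\,\ln\!\Big(\frac{\min\{\sigma,s^*/4\}}{s_0}\Big)\,e^{A\omega(\sigma)}.$$
The constant $A\ge1$ will be chosen large, and then $\gamma>0$ small. Until they are fixed, no implied constant depends on them. We have $W(\sigma)\le\gamma e^AV(\sigma)^2/(p\sigma)$. Since $\kappa\ge12$, we also have $W(\sigma)\gtrsim\gamma V(\sigma)^2/(p\sigma)$ for $\sigma\le s^*$.

Call a point *tuned* if $\sigma\ge\hat s$, $x>a(\sigma)$ and $H(x,y)=W(\sigma)$. Any point with $\sigma\ge\hat s$ and $H(x,y)\ge W(\sigma)$ can be tuned by one single move, which leaves $\sigma$ unchanged.

***Initialization.*** At the end of the first phase, $x=a(s_0)$ and $\sigma\ge|\beta|>\hat s$. By (4.4), the bound $a'\ge p/4$, and (4.6),
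$$H(x,y)\gtrsim\frac{p^2(\sigma-s_0)^2}{p\sigma}\gtrsim\frac{V(\sigma)^2}{p\sigma}.$$
This exceeds $W(\sigma)$ when $\gamma e^A$ is small, so the point can be tuned.

***One cycle.*** Consider a tuned point of precision $s\le s^*$. We have $W(\sigma)\lesssim\gamma e^Ap\sigma$, and $H(\cdot,y)$ increases to the right of $a(\sigma)$. For small $\gamma$, (4.4) therefore shows that $s-\sigma=x-a(\sigma)$ is at most $p\sigma$ and that $(s-\sigma)^2\asymp p\sigma W(\sigma)$. Since $r=x-a(s)=B(s)-B(\sigma)\asymp s-\sigma$,
$$r^2\asymp p\sigma W(\sigma),\qquad\sqrt\gamma\,V(\sigma)\lesssim r\lesssim\sqrt{\gamma e^A}\,V(\sigma).\tag{4.7}$$

Let $j=1$ if $\sigma\le s^*/4$ and $j=0$ otherwise, and take $\xi=j\gamma^{3/4}d$. For small $\gamma$, (4.6) and (4.7) give
$$r\le\min\{\eta,1/A\}\,p\sigma\,\omega(\sigma),\qquad\xi\le\eta r.$$
If $j=1$, then $s\le2\sigma\le s^*/2$, so $\xi\le d/8\le2\delta(s)$. Lemma 4.5 thus provides a parallel move such that $\sigma'=B^{-1}(y')$ satisfies $\sigma'-\sigma\asymp r$ and
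$$H(x',y')-W(\sigma)\ge\frac r\sigma\big(c_1j\gamma^{3/4}d-C_2W(\sigma)\omega(\sigma)\big).\tag{4.8}$$

Next, $\omega(\sigma)-\omega(\sigma')\asymp\omega(\sigma)r/\sigma$ and $Ar/\sigma\le1$. Estimating separately the changes in the logarithmic and exponential factors of $W$ gives
$$W(\sigma')-W(\sigma)\le\frac r\sigma\big(C_3j\gamma e^Ad-c_3AW(\sigma)\omega(\sigma)\big).\tag{4.9}$$
The positive constants $C_2$, $C_3$ and $c_3$ depend only on $\bar p$.

Fix $A\ge\max\{1,C_2/c_3\}$. Then fix $\gamma$ small enough for the preceding requirements and for $C_3\gamma e^A\le c_1\gamma^{3/4}$. Comparing (4.8) with (4.9) yields $H(x',y')\ge W(\sigma')$. A single move therefore leads to a new tuned point.

***Number of cycles.*** The constants $A$ and $\gamma$ now depend only on $\bar p$. By (4.6) and (4.7), each cycle satisfies $\sigma'-\sigma\asymp V(\sigma)\lesssim\sigma-s_0$. Concavity of the logarithm then gives $V(\sigma')\lesssim V(\sigma)$, so that $\int_\sigma^{\sigma'}dt/V(t)\gtrsim1$. Every cycle starts with $\sigma<s^*$. The number of cycles is thus at most a constant times
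$$1+\int_{s_0}^{s^*}\frac{dt}{V(t)}=1+\sqrt{\frac{s_0}{pd}}\int_1^\kappa\frac{dw}{\sqrt{w\ln w}}\lesssim1+\sqrt{\frac{s^*}{pd\ln\kappa}}.$$
Since $\alpha_1^*=ps^*$, this is the stated bound. ∎

*Proof of Proposition 2.1(ii).* Note that $\mathcal E(s^*)\asymp d\ln\kappa$ and $s^*-s_0\asymp s^*$. Also $N^*\ge1/2$, because $d\ln\kappa\le s^*$ and $\alpha_1^*\le s^*$.

If $\hat s\ge s^*$, then $\alpha_1^*\lesssim d\ln\kappa$, so $N^*\asymp s^*/(d\ln\kappa)$. By Lemma 4.4, the first phase exceeds precision $s^*$ in $O(N^*)$ moves.

If $\hat s<s^*$, then $\alpha_1^*\gtrsim d\ln\kappa$, so $N^*\asymp s^*/\sqrt{\alpha_1^*d\ln\kappa}\gtrsim1/p_1$. The first phase uses at most $1+1/(6p_1)$ moves by Lemma 4.4. The second uses $O(N^*)$ moves by Lemma 4.6.

In both cases, Lemma 4.2 concludes the proof. ∎

**Remark 4.1.** The construction uses $\alpha^{(0)}$ only through its precision, and Proposition 3.1 uses only its precision and its objective gap. Parts (i) and (ii) of Proposition 2.1 therefore hold for every initial point of precision $s^*/\kappa$ whose gap is $O(d\ln\kappa)$.

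This includes the initialization $10\cdot\mathbf 1$ used in [5], provided that $p_1\le\bar p$ and that $\kappa=s^*/(10d)$ lies in $[12,\min_i\alpha_i^*]$. Indeed, (2.1) and Lemma 3.2(ii) give
$$f(10\cdot\mathbf 1)-f(\alpha^*/\kappa)\le2\sum_iK(10,a_i(s_0))\lesssim d.$$

## 5. Conclusion

For each data set satisfying Assumption 2.1, we have determined the order of the least number of iterations achievable by VBMM with separable majorants. The majorant of [5] is optimal up to a constant among those that do not overshoot. Overshooting gains a factor of order $\ln\kappa+\sqrt{\alpha_1^*\ln\kappa/d}$, and no separable majorant gains more.

The family of Section 4 serves to prove that the lower bound is sharp. It depends on $s^*$ and $p_1$, its constants are large, and we do not propose it as a practical solver. The lower bound does not apply to nonseparable methods such as Newton's. We leave open the optimal complexity when one component carries almost all the precision, when some components of $\alpha^*$ are small, or when the initial precision is too large. The last two situations are those of the unconstrained experiments in [5].

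## References

[1] G. Ronning, "Maximum likelihood estimation of Dirichlet distributions," *J. Stat. Comput. Simul.*, vol. 32, pp. 215–221, 1989.

[2] T. Minka, "Estimating a Dirichlet distribution," technical report, 2000.

[3] H. H. Bauschke, J. Bolte, and M. Teboulle, "A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications," *Math. Oper. Res.*, vol. 42, pp. 330–348, 2017.

[4] C. Rossignol, F. Sureau, É. Chouzenoux, C. Comtat, and J.-C. Pesquet, "A Bregman majorization-minimization framework for PET image reconstruction," in *Proc. IEEE ICIP*, 2022.

[5] S. Martin, J.-C. Pesquet, G. Steidl, and I. Ben Ayed, "Variable Bregman majorization-minimization algorithm and its application to Dirichlet maximum likelihood estimation," arXiv:2501.07306.

[6] M. Adly, A. Chazottes, É. Chouzenoux, J.-C. Pesquet, and F. Sureau, "Variable Bregman majorization-minimization algorithms for nonconvex nonsmooth optimization, with application to Poisson imaging," arXiv:2604.12829.

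[7] M. C. Mukkamala and P. Ochs, "Variable Bregman proximal gradient algorithms and applications," arXiv:2612.40860.

[8] R. Salakhutdinov, S. Roweis, and Z. Ghahramani, "On the convergence of bound optimization algorithms," in *Proc. UAI*, 2003.

[9] M. Vojnovic, S. Yun, and K. Zhou, "Accelerated MM algorithms for ranking scores inference from comparison data," arXiv:1901.00150.

[10] J. de Leeuw and K. Lange, "Sharp quadratic majorization in one dimension," *Comput. Statist. Data Anal.*, vol. 53, pp. 2471–2484, 2009.

[11] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, and J. Bolte, "Optimal complexity and certification of Bregman first-order methods," *Math. Program.*, vol. 194, pp. 41–83, 2022.

[12] D. Young, "Iterative methods for solving partial difference equations of elliptic type," *Trans. Amer. Math. Soc.*, vol. 76, pp. 92–111, 1954.

[13] J. de Leeuw and W. J. Heiser, "Multidimensional scaling with restrictions on the configuration," in *Multivariate Analysis V*, North-Holland, 1980.

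[14] M. Creutz, "Overrelaxation and Monte Carlo simulation," *Phys. Rev. D*, vol. 36, pp. 515–519, 1987.

[15] L. K. Grover, "A fast quantum mechanical algorithm for database search," in *Proc. ACM STOC*, pp. 212–219, 1996.

[16] M. Abramowitz and I. A. Stegun, *Handbook of Mathematical Functions*. National Bureau of Standards, 1964.
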